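# How Many Departures from Each State Determine the Relaxation Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many transitions out of each state of a reversible Markov chain must be observed in order to estimate its relaxation time $t_{\rm relax}$. For a chain on $d$ states, relative error $\varepsilon$ and constant confidence, the answer is $\Theta(t_{\rm relax}\log(d)/\varepsilon^2)$. The stationary distribution does not enter the bound and is never estimated. The usual plug-in estimators need $d^{\Omega(1)}$ transitions per state, even when $t_{\rm relax}$ is bounded. We also construct a fully empirical confidence interval that is valid under every rule for collecting transitions. Its accuracy guarantee replaces $t_{\rm relax}$ at each state by a local quantity that can be much smaller. For a lazy chain with a reset mechanism, the total cost is then Kemeny's constant divided by $\varepsilon^2$, up to logarithmic factors.

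## 1 Introduction

This work asks how often each state of a Markov chain must be observed before the chain's relaxation time is known. Let $P$ be an ergodic and reversible transition matrix on $[d]=\{1,\dots,d\}$. Write $\pi$ for its stationary distribution, $\pi_\star=\min_i\pi_i$, $\gamma_\star$ for its absolute spectral gap, and $t_{\rm relax}=1/\gamma_\star$. A *departure* from state $i$ is one observed transition that starts at $i$; it may also end at $i$.

Hsu, Kontorovich and Szepesvári [1] gave the first fully empirical confidence interval for $\gamma_\star$ from a single path. Two features of their paper lead to our question. Their lower bound shows that each state may have to be visited about $t_{\rm relax}\log d$ times. Their interval uses only the transition counts, and rests on the independence of the departures from each state. Are $t_{\rm relax}\log d$ departures from each state always enough?

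The upper bounds of [1] and its successors do not say, because they scale with $1/\pi_\star$. This factor has two sources. A path has to wait for its rarest state. In addition, the estimators use an estimate of $\pi$ to symmetrize $P$, and their analysis requires every $\pi_i$ to be known to small relative error. Along one path the two effects cannot be told apart, since the visit counts become proportional to $\pi$. They differ when the data come from restarted runs or from a simulator. A few departures per state reveal almost nothing about the small entries of $\pi$, which may depend on transitions that are never seen. We show that $\gamma_\star$ can be estimated at the optimal rate all the same.

**Main results.**

1. In Section 3.1 we show that $\Omega(t_{\rm relax}\log(d)/\varepsilon^2)$ departures per state are necessary for relative error $\varepsilon$ (Theorem 1). We also exhibit chains with $\gamma_\star\ge 1/10$ on which the plug-in estimates of the gap tend to zero whenever the number of departures per state grows as $d^{o(1)}$ (Theorem 2).

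2. In Section 3.2 we give an estimator that needs $O(t_{\rm relax}\log(d)/\varepsilon^2)$ departures per state, whatever $\pi$ may be (Theorems 3 and 4). This matches the lower bound up to an absolute constant.

3. In Section 4 we construct a fully empirical interval that is valid for all sampling rules simultaneously (Theorem 5). It has relative width $\varepsilon$ once every state $i$ has $\tilde O(\tau_i/\varepsilon^2)$ departures, where $\tau_i\le t_{\rm relax}$ is a local relaxation time. With resets, $\tilde O(K/\varepsilon^2)$ transitions suffice in total (Corollary 6). Here $K\le d\,t_{\rm relax}$, and $K$ is Kemeny's constant when the chain is lazy.

**Related work.** For a single path, the length $\tilde O(1/(\pi_\star\gamma_\star^3))$ of [1] was improved to $\tilde O(1/(\pi_\star\gamma_\star\varepsilon^2))$ by Levin and Peres [2]; see also [3]. Wolfer and Kontorovich [4, 5] sharpened the intervals and treated non-reversible chains. All of these bounds grow without limit as $\pi_\star\to0$.

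With resets, Batu et al. [6] and Bhattacharya and Valiant [7] approximate the mixing time within a factor $\log d$, the latter with $\tilde O(d^{3/2}t_{\rm mix})$ queries. Combes and Touati [8] estimate $\gamma_\star$ through the traces of powers of $P$, measured by return frequencies. Their bound does not involve $\pi_\star$, but its exponents diverge as the third eigenvalue approaches the second.

The closest work in method is that of Barthelmé et al. [9], who estimate the bulk spectral distribution of a graph Laplacian. They compose the root maps of independent random spanning forests. The number of fixed points is then an unbiased estimate of the trace of a power of the resolvent, with variance at most its mean. We take from them the use of products of root maps; a double cover also appears in their paper.

Averaging such counts is too slow for our purpose. To isolate the top non-trivial eigenvalue to accuracy $\varepsilon$, one needs in general a power of order $\log(d)/\varepsilon$. The signal can then be as small as $d^{-\Theta(1/\varepsilon)}$, so an integer-valued count must be repeated $d^{\Theta(1/\varepsilon)}$ times. We instead sum over all increasing subsequences of one short list of forests, as Kong and Valiant [10] do with sample vectors for covariance spectra, and apply a Gaussian filter. The main new step is the variance bound for the resulting statistic (Lemma 2). The facts about forests that we use go back to [11–14].

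## 2 Preliminaries

### 2.1 Notation

The letter $C$ denotes an absolute constant that may change from line to line, and $\tilde O$ hides logarithmic factors. None of the factors hidden in our results involves $\pi_\star$. We write $\|\cdot\|_F$ for the Frobenius norm and $\operatorname{Sym}(M)=(M+M^\top)/2$. Matrix products are ordered from left to right by increasing index.

### 2.2 Setting

Throughout, $d\ge2$ and $P$ is ergodic and reversible. The matrix $L=\operatorname{Diag}(\pi)^{1/2}P\operatorname{Diag}(\pi)^{-1/2}$ is symmetric. Denote its eigenvalues by $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_d>-1$ and its orthonormal eigenvectors by $\psi_1=\sqrt\pi,\psi_2,\dots,\psi_d$. Then $\gamma_\star=1-\max_{k\ge2}|\lambda_k|$. Define the *local relaxation times* $\tau_i$ and the constant $K$ by

$$
\tau_i=\pi_i\,t_{\rm relax}+\sum_{k\ge2}\frac{\psi_k(i)^2}{1-|\lambda_k|},
\qquad
K=\sum_{k\ge2}\frac1{1-|\lambda_k|}.
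$$

Orthonormality gives

$$
1\le\tau_i\le t_{\rm relax},\qquad \sum_i\tau_i=t_{\rm relax}+K\le 2K. \tag{1}
$$

Let $A^\#$ be the group inverse of $I-P$, which also drives the interval of [1]. If $P$ has non-negative spectrum, for instance if it is lazy, then $\tau_i=\pi_it_{\rm relax}+A^\#_{i,i}$. In that case $K=\operatorname{tr}A^\#$ is Kemeny's constant, the expected time to hit a target drawn from $\pi$.

The data are described by an infinite array $(\xi_{i,s})_{i\in[d],s\ge1}$ of independent variables with $\xi_{i,s}\sim P_{i,\cdot}$. The entry $\xi_{i,s}$ is the outcome of the $s$-th departure from $i$. We observe the first $N_i$ entries of row $i$. A single path fits this model, because it can be generated by always reading the first unread entry in the row of the current state. The same is true of several paths with arbitrary starting points, and of adaptive queries to a simulator. The counts $N_i$ may therefore depend on the array.

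## 3 Point estimation

This section gives matching lower and upper bounds for the case in which every state has the same number $m$ of departures.

### 3.1 Lower bounds

The first bound uses essentially the family of chains in [1, Theorem 2], together with standard testing arguments.

**Theorem 1.** *Let $\bar\gamma\in(0,1/4]$ and $\varepsilon\in(0,1/10]$. There are ergodic reversible chains $P^{(0)},\dots,P^{(d)}$ with $\gamma_\star\in[\bar\gamma,2\bar\gamma]$ and $\pi_\star\ge1/(2d)$ for which the following hold.*

*(a) Every estimator based on $m\le \ln(d)/(200\bar\gamma\varepsilon^2)$ departures per state satisfies $\Pr(|\hat\gamma-\gamma_\star|>\varepsilon\gamma_\star)\ge3/8$ on at least one of these chains.*

*(b) Suppose an adaptive procedure stops almost surely and satisfies $\Pr(|\hat\gamma-\gamma_\star|>\varepsilon\gamma_\star)\le1/4$ on all of them. Then under $P^{(0)}$ it has $\mathbb EN_i\ge\tau_i/(200\varepsilon^2)$ for every $i$, and hence $\mathbb E\sum_iN_i\ge K/(200\varepsilon^2)$.*

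The plug-in estimators are far from this bound. Let $N_{i,j}$ count the observed transitions from $i$ to $j$, and put

$$
\bar P_{i,j}=\frac{N_{i,j}}m,\qquad \hat P_{i,j}=\frac{N_{i,j}+1/d}{m+1},\qquad
\hat L=\operatorname{Diag}(\hat\pi)^{1/2}\hat P\operatorname{Diag}(\hat\pi)^{-1/2},
$$

where $\hat\pi$ is the stationary distribution of $\hat P$. Algorithm 1 of [1], which was designed for a single path, reports the absolute spectral gap of $\operatorname{Sym}(\hat L)$.

**Theorem 2.** *For every sufficiently large $d$ there is an ergodic reversible chain with $\gamma_\star\ge1/10$ and $\pi_\star\ge d^{-4}$ that has the following property. For each $1\le m\le d$, with probability at least $1-2/d$, the absolute spectral gaps of $\bar P$, $\hat P$ and $\operatorname{Sym}(\hat L)$ are all at most*

$$
\frac1{m+1}+\frac{7\ln(4m)}{\ln d}.
$$

The cause is that a rare transition, once observed, receives weight at least $1/m$ and can close a long cycle. The empirical chain then goes around that cycle repeatedly. Theorems 1 and 2 are proved in Appendix A.

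### 3.2 A forest-based point estimator and its accuracy

Our estimator uses only traces, which are invariant under similarity. This lets the analysis take place in $L^2(\pi)$ although $\pi$ is unknown. The matrices it multiplies are independent, so no observation is used twice in one product.

To handle negative eigenvalues, pass to the double cover. This is the chain $\tilde P$ on $V=[d]\times\{+,-\}$ that moves from $(i,\pm)$ to $(j,\mp)$ with probability $P_{i,j}$. It is reversible with respect to $\tilde\pi(i,\pm)=\pi_i/2$. Its eigenvalues are $\pm\lambda_1,\dots,\pm\lambda_d$, so the second largest is $1-\gamma_\star$.

Fix a time scale $t>0$ and let

$$
Q=\bigl(I+t(I-\tilde P)\bigr)^{-1}.
$$

The eigenvalues of $Q$ are $1>\theta_1\ge\dots\ge\theta_{2d-1}>0$, and

$$
\theta_1=\frac1{1+t\gamma_\star}.
$$

Add an absorbing state $\dagger$ to $V$. At each step the *killed chain* jumps to $\dagger$ with probability $1/(1+t)$. Otherwise it moves according to $\tilde P$; a move from $(i,\pm)$ consumes the next unread entry of row $i$.

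Wilson's algorithm [11] starts from the tree $\{\dagger\}$ and goes through $V$ in a fixed order. From each vertex not yet in the tree, it runs the killed chain until the tree is hit, and attaches the loop-erased path. Let $\rho(x)$ be the last vertex before $\dagger$ on the path from $x$ in the final tree. The *forest matrix* is $F_{x,y}=\mathbf 1\{\rho(x)=y\}$.

Let $n$ be a perfect square. Generate $n$ forest matrices $F_1,\dots,F_n$ in succession; they are independent because each uses unread entries. Define integers $b_0,\dots,b_n$ and a function $T$ by

$$
\sum_{r=0}^nb_r\zeta^r=\operatorname{tr}\prod_{s=1}^n(I-F_s+\zeta F_s)-\zeta^n,
\qquad
T(a)=\sum_{r=0}^nb_r\exp\Bigl(-\frac{(r-na)^2}{100n}\Bigr). \tag{2}
$$

The estimate $\hat\theta$ is the largest $a\in\{0,1/\sqrt n,2/\sqrt n,\dots,1\}$ with $T(a)\ge1/2$, or $0$ if there is none. Given the forests, the coefficients $b_r$ can be computed with $O(n^2d^2)$ integer additions.

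We will see that $\mathbb EF_s=Q$. Hence $\mathbb Eb_r=\sum_k\Pr(\operatorname{Bin}(n,\theta_k)=r)$, and $\mathbb ET$ is a sum of bumps of width $O(n^{-1/2})$, one at each $\theta_k$. The individual coefficients can fluctuate greatly, but $T$ is stable near the top of the spectrum.

**Theorem 3.** *For every $t>0$ and every perfect square $n\geq 1$, with probability at least $3/4$,*

$$
0\le\hat\theta-\frac1{1+t\gamma_\star}\le30\sqrt{\frac{\ln d}n}.
$$

One forest uses at most $O(1+t)$ departures per state on average. When $t$ is comparable to $t_{\rm relax}$, an additive error in $\theta_1$ is a relative error in $\gamma_\star$. A search over $t$ gives the following bound.

**Theorem 4.** *For all $\bar\gamma,\varepsilon,\delta\in(0,1)$ there is an estimator that uses at most*

$$
C\,\frac{\ln(d)\,\ln(2/\delta)}{\bar\gamma\,\varepsilon^2}
$$

*departures from each state and satisfies $|\hat\gamma-\gamma_\star|\le\varepsilon\gamma_\star$ with probability at least $1-\delta$, for every ergodic reversible chain with $\gamma_\star\ge\bar\gamma$.*

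At $\delta=1/4$ this matches Theorem 1(a) in $d$, $\bar\gamma$ and $\varepsilon$ simultaneously. Theorem 3 is proved in Appendix B and Theorem 4 in Appendix C.

## 4 Fully empirical confidence intervals

We now drop the prior bound $\bar\gamma$ and allow arbitrary counts $N_i$. For integers $j\ge0$ and $k\ge1$, *trial $(j,k)$ at level $\alpha\in(0,1)$* is the following computation.

1. Set $t=2^j$ and $n=(2^k\lceil30\sqrt{\ln d}\,\rceil)^2$. Let $R$ be the least odd integer with $R\ge8\ln(2/\alpha)$.
2. Starting at the beginning of every row, generate $nR$ forests. Form $R$ independent copies of $\hat\theta$ and let $\bar\theta$ be their median.
3. Return the interval
$$
I_{j,k}=\Bigl\{\gamma\in(0,1]:\ \bar\theta-2^{-k}\le\frac1{1+t\gamma}\le\bar\theta\Bigr\}.
$$

Different trials reuse the same data. Each trial has its own sequence of killing coins, drawn once and independently of the array.

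> **Algorithm 1.** *Input:* the observed departures and $\delta\in(0,1)$.
>
> 1. Run every trial $(j,k)$ with $tn\le\sum_iN_i$ at level $\alpha_{j,k}=\dfrac{\delta}{(j+1)(j+2)k(k+1)}$.
> 2. Discard any trial that asks for more than $N_i$ entries of some row $i$.
> 3. Output the intersection $\hat I$ of $(0,1]$ with the remaining intervals $I_{j,k}$.

**Theorem 5.** *For every ergodic reversible chain there is an event of probability at least $1-\delta$ on which the following hold for all count vectors $(N_1,\dots,N_d)$ and all $\varepsilon\in(0,1)$.*

*(a) $\gamma_\star\in\hat I$.*

*(b) $\hat I\subset[(1-\varepsilon)\gamma_\star,(1+\varepsilon)\gamma_\star]$, provided that for every $i$*

$$
N_i\ \ge\ C\,\frac{\tau_i\,\ell\,\ln d}{\varepsilon^2},
\qquad\text{where }\ \ell=\ln\frac{\ln(8t_{\rm relax}/\varepsilon)}{\delta}.
$$

The event does not depend on the counts. The experimenter may therefore choose where to sample, and when to stop, in any data-dependent way.

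For a lazy walk on a path with constant non-zero drift, $t_{\rm relax}$ is bounded and $\pi_\star$ is exponentially small in $d$. At constant accuracy and confidence, $O(\log d)$ departures per state suffice. For the lazy walk on a cycle, $t_{\rm relax}$ is of order $d^2$, but $\tau_i$ is only of order $d$.

Along a single path of length $\tilde O(1/(\pi_\star\gamma_\star\varepsilon^2))$, the condition in (b) holds with high probability, by the bound on visit frequencies in [1, Lemma 1]. Thus the factor $1/\pi_\star$ in the known single-path rate is accounted for by the time spent waiting for rare states. Resets remove it.

**Corollary 6.** *Suppose departures can be requested from any state. There is a procedure that is given only $d$, $\varepsilon$ and $\delta$ and does the following with probability at least $1-\delta$. It stops after at most $CK\ell\ln(d)/\varepsilon^2$ requests, and returns an interval that contains $\gamma_\star$ and whose endpoints have ratio at most $1+\varepsilon$.*

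By Theorem 1(b), this is optimal in the worst case up to the factor $\ell\ln d$. Theorem 5 and Corollary 6 are proved in Appendix C.

## 5 Discussion

Reversibility is essential if the target is the gap of $\operatorname{Sym}(L)$. Consider the chain on $\{0,\dots,d-1\}$ that steps down deterministically and is absorbed at $0$. Perturb it in two ways, by an amount $\beta\to0$. If every state steps up with probability $\beta$ (the top state stays put instead), the chain is reversible and the gap tends to $1$. If instead $0$ jumps to $d-1$ with probability $\beta$, then $\operatorname{Sym}(L)$ tends to the direct sum of $(1)$ and half the adjacency matrix of a path, whose gap is of order $d^{-2}$. No number of departures depending only on $d$ can distinguish the two chains for all $\beta$.

Several questions remain open. We do not know whether adaptive sampling can remove the factor $\ln d$ from Corollary 6, or whether $\ln(d)\ln(2/\delta)$ in Theorem 4 can be replaced by $\ln(d/\delta)$. Our lower bounds are worst-case statements, and we do not claim that $\tau_i$ is the best allocation for every individual chain. It would also be interesting to estimate the other eigenvalues at the same cost.

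## References

[1] D. Hsu, A. Kontorovich, C. Szepesvári. Mixing time estimation in reversible Markov chains from a single sample path. *NIPS*, 2015. arXiv:1506.02903.

[2] D. A. Levin, Y. Peres. Estimating the spectral gap of a reversible Markov chain from a short trajectory. arXiv:1612.05330.

[3] D. Hsu, A. Kontorovich, D. A. Levin, Y. Peres, C. Szepesvári, G. Wolfer. Mixing time estimation in reversible Markov chains from a single sample path. *Ann. Appl. Probab.* 29, 2019.

[4] G. Wolfer, A. Kontorovich. Estimating the mixing time of ergodic Markov chains. *COLT*, 2019. arXiv:1902.01224.

[5] G. Wolfer, A. Kontorovich. Improved estimation of relaxation time in non-reversible Markov chains. arXiv:2209.00175.

[6] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, P. White. Testing closeness of discrete distributions. *J. ACM* 60, 2013.

[7] B. B. Bhattacharya, G. Valiant. Testing closeness with unequal sized samples. *NIPS*, 2015. arXiv:1504.04599.

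[8] R. Combes, M. Touati. Computationally efficient estimation of the spectral gap of a Markov chain. arXiv:1806.06047.

[9] S. Barthelmé, F. Castell, A. Gaudillière, C. Mélot, M. Quattropani, N. Tremblay. Spectrum estimation through Kirchhoff random forests. arXiv:2507.19164.

[10] W. Kong, G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45, 2017.

[11] D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.

[12] P. Marchal. Loop-erased random walks, spanning trees and Hamiltonian cycles. *Electron. Commun. Probab.* 5, 2000.

[13] L. Avena, A. Gaudillière. Two applications of random spanning forests. *J. Theoret. Probab.* 31, 2018.

[14] S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods* 3, 1982.

[15] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* 17, 2016.

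## A Proofs of the lower bounds

### A.1 Proof of Theorem 1

Consider the chains that, from state $x$, jump to a uniformly random state with probability $e_x$ and otherwise stay put. They are ergodic and reversible, with $\pi_x\propto1/e_x$. Put $\eta=5\varepsilon\le1/2$. In $P^{(0)}$ every $e_x$ equals $2\bar\gamma$. In $P^{(i)}$ we change $e_i$ to $2\bar\gamma(1-\eta)$. In all cases $\pi_\star\ge1/(2d)$.

Every non-zero eigenvalue of $I-P^{(0)}$ equals $2\bar\gamma$, so $\tau_i=1/(2\bar\gamma)$ for this chain. The matrix $I-P^{(i)}$ has eigenvalue $2\bar\gamma$ on the $(d-2)$-dimensional space of vectors that vanish at $i$ and sum to zero. Its trace shows that the remaining non-zero eigenvalue is

$$
2\bar\gamma\bigl(1-\eta(1-1/d)\bigr)\in\bigl[\bar\gamma,\ 2\bar\gamma(1-5\varepsilon/2)\bigr].
$$

This is the absolute gap of $P^{(i)}$. Let $\mathcal E$ be the event $|\hat\gamma-2\bar\gamma|\le2\bar\gamma\varepsilon$. The estimator fails off $\mathcal E$ under $P^{(0)}$. Since $(1+\varepsilon)(1-5\varepsilon/2)<1-\varepsilon$, it fails on $\mathcal E$ under each $P^{(i)}$ with $i\ge1$.

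The chains $P^{(0)}$ and $P^{(i)}$ differ only in the probability of leaving $i$, which is $p=2\bar\gamma(1-1/d)\le1/2$ or $p'=(1-\eta)p$. Hence

$$
\chi^2\bigl(P^{(i)}_{i,\cdot}\,\|\,P^{(0)}_{i,\cdot}\bigr)=\frac{(p-p')^2}{p(1-p)}\le100\bar\gamma\varepsilon^2,
\qquad
\operatorname{KL}\bigl(P^{(0)}_{i,\cdot}\,\|\,P^{(i)}_{i,\cdot}\bigr)\le\frac{(p-p')^2}{p'(1-p')}\le200\bar\gamma\varepsilon^2 .
$$

(a) Under $P^{(0)}$, the likelihood ratios of the $d$ alternatives depend on different rows, so they are independent. Each has mean $1$ and variance at most $e^{100m\bar\gamma\varepsilon^2}-1\le\sqrt d-1\le d/4$. Their average therefore has variance at most $1/4$. It follows that the uniform mixture of the alternatives is within total variation distance $1/4$ of the null. Thus $\Pr_0(\mathcal E^c)+\frac1d\sum_i\Pr_i(\mathcal E)\ge3/4$, and one of the failure probabilities is at least $3/8$.

(b) The change-of-measure inequality [15, Lemma 1] applies to any adaptive procedure that stops almost surely. For two models that differ only in row $i$, it says that $\mathbb E_0N_i$ times the relative entropy of that row is at least the binary relative entropy between $\Pr_0(\mathcal E)$ and $\Pr_i(\mathcal E)$. Here $\Pr_0(\mathcal E)\ge3/4$ and $\Pr_i(\mathcal E)\le1/4$, so the latter is at least $\frac12\ln3>\frac12$. This gives $\mathbb E_0N_i\ge1/(400\bar\gamma\varepsilon^2)=\tau_i/(200\varepsilon^2)$. Now sum over $i$ and use (1). ∎

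### A.2 Proof of Theorem 2

**The chain.** Let $k=\lfloor\ln(d)/6\rfloor$. The chain is the random walk on a weighted graph made of a hub $o$ and $\lfloor(d-1)/(k+1)\rfloor$ disjoint cycles. The hub has a loop of weight $d^3$. In each cycle $v_0,\dots,v_k$ the edge weights are

$$
c(v_{j-1},v_j)=4^{-j}\quad(1\le j\le k),\qquad c(v_k,v_0)=4^{-k},\qquad c(o,v_0)=1.
$$

Any remaining states are joined to $o$ by edges of weight $1$. For large $d$ the weighted degrees sum to at most $2d^3$ and each is at least $2\cdot4^{-k}$, so $\pi_\star\ge d^{-4}$. The walk leaves $o$ with probability at most $d^{-2}$.

Let $P'$ be $P$ with the row and column of $o$ deleted. Put $h(v_j)=2^j$, and $h=1$ on the remaining states. The ratio $P'h/h$ equals $4/5$ at $v_1,\dots,v_{k-1}$, is at most $3/5$ at $v_0$ and $v_k$, and is zero elsewhere. So $P'$ has spectral radius at most $4/5$. The part of $L$ that couples $o$ to the other states has norm $(\sum_{v\ne o}P_{o,v}P_{v,o})^{1/2}\le1/d$. Weyl's inequality gives $\gamma_\star\ge1/5-1/d\ge1/10$.

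**The sample.** Call a cycle *bad* if

$$
\bar P_{v_0,v_k}\ge1/m,\qquad \bar P_{v_k,v_{k-1}}\ge1/2,\qquad \bar P_{v_j,v_{j-1}}\ge2/3\quad(1\le j<k).
$$

These $k+1$ events are independent. The first has probability at least $4^{-k}/2$. The second has probability at least $1/2$, by symmetry. Each of the others has probability at least $2/5$, by Markov's inequality applied to the fraction of upward steps.

Hence the cycles are independently bad with probability at least $10^{-k}/2\ge d^{-0.4}/2$. For large $d$, some cycle is bad with probability at least $1-1/d$. Also $\bar P_{o,o}=1$ with probability at least $1-m/d^2\ge1-1/d$. Assume that both events occur.

Let $B$ be the restriction of $\bar P$ to a bad cycle. On $v_1,\dots,v_{k-1}$ the function $h$ is superharmonic for $B$, so from $v_{k-1}$ the empirical chain reaches $v_0$ before $v_k$ with probability at least $1/2$. Let $f_l$ be the probability under $B$ that the first return to $v_0$ occurs at time $l$. Then $\sum_{l\ge k}f_l\ge1/(4m)$.

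With $r=(4m)^{-1/k}$ we get $\sum_lf_lr^{-l}\ge1$. The renewal equation then gives $\sum_l(B^l)_{v_0,v_0}r^{-l}=\infty$. So the Perron eigenvalue $\lambda$ of $B$ satisfies

$$
\lambda\ge r\ge1-\frac{\ln(4m)}k\ge1-\frac{7\ln(4m)}{\ln d}.
$$

Extend the right Perron vector of $B$ by zero to a non-constant vector $f$. Since $o$ is absorbing for $\bar P$, we have $\bar Pf=\lambda f$. Therefore $\hat Pf$ equals $\frac m{m+1}\lambda f$ plus a constant, and $f_0=f-\hat\pi(f)$ satisfies $\hat Pf_0=\frac m{m+1}\lambda f_0$.

The matrix $\operatorname{Sym}(\hat L)$ has top eigenvector $\sqrt{\hat\pi}$. The vector $\operatorname{Diag}(\hat\pi)^{1/2}f_0$ is orthogonal to it and has Rayleigh quotient $\frac m{m+1}\lambda$. All three gaps are thus at most $1-\frac m{m+1}\lambda\le\frac1{m+1}+1-\lambda$. ∎

## B Proof of Theorem 3

### B.1 Moments of a forest matrix

We use two results of Wilson [11]. Let $\sigma:V\to V\cup\{\dagger\}$ have independent coordinates, with $\sigma(x)$ distributed as one step of the killed chain from $x$.

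- The parent map of Wilson's tree has the law of $\sigma$ conditioned to have no cycle.
- The joint law of the tree and of the numbers of steps taken from the vertices does not depend on the order in which $V$ is processed. This is a consequence of the cycle-popping theorem.

In this subsection, $\|\cdot\|$ is the norm of $L^2(\tilde\pi)$ and $\|\cdot\|_F$ is the Frobenius norm in an orthonormal basis of that space.

**Lemma 1.** *Let $F$ be a forest matrix and $\Delta=F-Q$.*

*(i) $\mathbb E\Delta=0$.*

*(ii) $\mathbb E\|\Delta f\|^2\le\|f\|^2$ for every $f\in\mathbb C^V$.*

*(iii) $\mathbb E(\operatorname{tr}\Delta Y)^2\le\|Y\|_F^2$ for every real matrix $Y$.*

*(iv) The number of steps taken from $(i,\pm)$ is geometric on $\{1,2,\dots\}$, with mean $g_i\le1+t$. If $t\le t_{\rm relax}$, then also $g_i\le2\tau_i$.*

*Proof.* We first show that for every matrix $Y$,

$$
\mathbb E\det(I+FY)=\det(I+QY). \tag{3}
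$$

This is a form of the all-minors matrix-tree theorem [14], and it has a short direct proof. Let $S_{x,y}=\mathbf 1\{\sigma(x)=y\}$ for $x,y\in V$, and let $D$ be diagonal with $D_{x,x}=\mathbf 1\{\sigma(x)=\dagger\}$. The rows of $I-S+DY$ are independent, and $(I-\mathbb ES)^{-1}\mathbb ED=Q$. By multilinearity,

$$
\mathbb E\det(I-S+DY)=\det(I-\mathbb ES)\det(I+QY).
$$

If $\sigma$ has a cycle, the rows of $I-S+DY$ indexed by that cycle sum to zero, so the determinant vanishes. Otherwise $S$ is nilpotent, the forest matrix of $\sigma$ is $F=(I-S)^{-1}D$, and the determinant equals $\det(I+FY)$. Taking $Y=0$ shows that $\det(I-\mathbb ES)$ is the probability of having no cycle. Dividing by it proves (3).

The terms of degree one in $Y$ in (3) give (i). Since $(Ff)(x)=f(\rho(x))$ and $\tilde\pi Q=\tilde\pi$,

$$
\mathbb E\|\Delta f\|^2\le\mathbb E\|Ff\|^2=\sum_{x,y}\tilde\pi_xQ_{x,y}|f(y)|^2=\|f\|^2 .
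$$

This is (ii).

The terms of degree two in (3) give $\mathbb E[(\operatorname{tr}FY)^2-\operatorname{tr}(FYFY)]=(\operatorname{tr}QY)^2-\operatorname{tr}(QYQY)$. Substitute $F=Q+\Delta$ and use (i). Then apply (ii) to each column of $Y$ in an orthonormal basis:

$$
\mathbb E(\operatorname{tr}\Delta Y)^2=\mathbb E\operatorname{tr}(\Delta Y\Delta Y)\le\mathbb E\|\Delta Y\|_F^2\le\|Y\|_F^2 .
$$

This is (iii).

For (iv), process $x=(i,\pm)$ first. All steps from $x$ are then taken by the first walk, which runs until it is killed. Their number is geometric, with mean

$$
g_i=(1+t)Q_{x,x}\le\sum_{k=1}^d\psi_k(i)^2\,\frac{1+t}{1+t(1-|\lambda_k|)} .
$$

Every fraction here is at most $1+t$. For $k\ge2$ it is also at most $1/(1-|\lambda_k|)$. If $t\le t_{\rm relax}$, the term $k=1$ is at most $2\pi_it_{\rm relax}$. ∎

### B.2 Removing the constant eigenvector

Choose a real orthonormal eigenbasis of $Q$ in $L^2(\tilde\pi)$ whose first vector is constant. Each $F_s$ fixes the constants. In this basis it is therefore block upper triangular, with diagonal blocks $1$ and $\Theta+E_s$. Here $\Theta=\operatorname{Diag}(\theta_1,\dots,\theta_{2d-1})$, and $E_s$ is a principal submatrix of $F_s-Q$.

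The $E_s$ are real, independent and centered. By Lemma 1, now in the Euclidean norm,

$$
\mathbb E\|E_sv\|^2\le\|v\|^2,\qquad \mathbb E(\operatorname{tr}E_sY)^2\le\|Y\|_F^2 \tag{4}
$$

for complex vectors $v$ and real matrices $Y$.

The block $1$ contributes $\zeta^n$ to the trace in (2), which is subtracted there. Put $\zeta=e^z$, $w=e^z-1$ and $U=I+w\Theta$. Then

$$
\sum_rb_re^{rz}=\operatorname{tr}\prod_{s=1}^n(U+wE_s). \tag{5}
$$

### B.3 Mean and variance of the filtered trace

**Lemma 2.** *Let $a\in[\theta_1,1]$. Put $h_k=n(a-\theta_k)^2/100$ and $W=\sum_{k=1}^{2d-1}e^{-h_k}$. Then*

$$
e^{-1/400}\,W\le\mathbb ET(a)\le\sum_ke^{-0.995h_k},
\qquad
\operatorname{Var}T(a)\le W/32 .
$$

The proof writes the Gaussian filter as an integral over a vertical line whose position is free. We split the trace according to the largest eigenvalue that each term involves, and choose a separate line for each eigenvalue.

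*Proof.* **The filter.** Let $\Lambda$ be the linear functional on polynomials in $e^z$ defined by $\Lambda[e^{rz}]=\exp(-(r-na)^2/(100n))$. It acts entrywise on vectors and matrices. Thus $T(a)$ is $\Lambda$ applied to (5).

Let $Z$ be an auxiliary standard Gaussian variable and $y=Z/\sqrt{50n}$. For every real $u$ and every polynomial $\varphi$ in $e^z$,

$$
\Lambda[\varphi]=e^{25nu^2-nau}\ \mathbb E_Z\bigl[e^{\mathrm i(50nu-na)y}\,\varphi(u+\mathrm iy)\bigr]. \tag{6}
$$

It suffices to check this for $\varphi=e^{rz}$. With $c=r-na$, the right side is $\exp(25nu^2+cu-(50nu+c)^2/(100n))=\exp(-c^2/(100n))$, as required.

For each $k$ put

$$
u_k=\frac{a-\theta_k}{50}\in[0,1/50],\qquad \beta_k=1-\theta_k+\theta_ke^{u_k}\ge1 .
$$

The $\theta_k$ decrease and lie in $[0,1]$, so

$$
|U_{k',k'}|=|1-\theta_{k'}+\theta_{k'}e^z|\le\beta_k\qquad\text{if }k'\ge k\text{ and }\operatorname{Re}z=u_k. \tag{7}
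$$

Hoeffding's lemma gives $\beta_k\le\exp(\theta_ku_k+u_k^2/8)$. Since $25nu_k^2=h_k$ and $n(a-\theta_k)u_k=2h_k$,

$$
e^{25nu_k^2-nau_k}\,\beta_k^n\le e^{h_k-2h_k+h_k/200}=e^{-0.995h_k}. \tag{8}
$$

**The mean.** By (5) and independence,

$$
\mathbb ET(a)=\sum_k\Lambda[U_{k,k}^n]=\sum_k\mathbb E\exp\Bigl(-\frac{(B_k-na)^2}{100n}\Bigr),\qquad B_k\sim\operatorname{Bin}(n,\theta_k).
$$

The lower bound follows from Jensen's inequality and $\operatorname{Var}B_k\le n/4$. The upper bound follows from (6) with $u=u_k$, together with (7) and (8).

**An orthogonal decomposition.** Expand the product in (5) according to the set $S\subset[n]$ of positions at which $wE_s$ is chosen. The empty set gives the mean. By cyclicity of the trace, a set $S=\{s_1<\dots<s_p\}$ with $p\geq1$ gives

$$
T_S=\Lambda\bigl[w^p\operatorname{tr}(E_{s_1}U^{n_1}E_{s_2}U^{n_2}\cdots E_{s_p}U^{n_p})\bigr],
$$

where $n_1,\dots,n_p\ge0$ sum to $n-p$. The variable $T_S$ is linear in each $E_s$ with $s\in S$ and does not depend on the others. Distinct sets are therefore uncorrelated, and

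$$
\operatorname{Var}T(a)=\sum_{S\ne\emptyset}\mathbb ET_S^2. \tag{9}
$$

**Splitting the trace.** Fix $S$. With $k_{p+1}=k_1$, the trace in $T_S$ equals

$$
\sum_{k_1,\dots,k_p}\ \prod_{l=1}^p(E_{s_l})_{k_l,k_{l+1}}\,U_{k_{l+1},k_{l+1}}^{\,n_l}.
$$

Classify each term by the first position $q\in[p]$ at which the sequence $k_1,\dots,k_p$ attains its minimum, and by that minimum $k=k_q$. The constraints are then $k_l>k$ for $l<q$ and $k_l\ge k$ for $l>q$. For $l\neq q$, let $J_l$ be the coordinate projection that imposes the constraint on $k_l$; it depends on $q$ and $k$.

The terms with a given $q$, multiplied by $w^p$, sum to $\operatorname{tr}(E_{s_q}Y_q)$, where the $k$-th column of $Y_q=Y_q(z)$ is

$$
Y_qe_k=w^p\,\bigl(U^{n_q}J_{q+1}E_{s_{q+1}}\bigr)\bigl(U^{n_{q+1}}J_{q+2}E_{s_{q+2}}\bigr)\cdots\bigl(U^{n_{q-2}}J_{q-1}E_{s_{q-1}}\bigr)\,U^{n_{q-1}}e_k .
$$

Here $e_k$ is a coordinate vector, the positions are read modulo $p$, and there are $p-1$ bracketed factors.

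Thus $T_S=\sum_q\operatorname{tr}(E_{s_q}\Lambda[Y_q])$. The matrix $\Lambda[Y_q]$ is real and independent of $E_{s_q}$. The Cauchy–Schwarz inequality and the second bound in (4) give

$$
\mathbb ET_S^2\le p\sum_{q=1}^p\sum_k\mathbb E\bigl\|\Lambda[Y_qe_k]\bigr\|^2. \tag{10}
$$

**Bounding one column.** Let $\operatorname{Re}z=u_k$. In the formula for $Y_qe_k$, every power of $U$ acts on a vector supported on coordinates $k'\ge k$, so (7) applies. Each $E_{s_l}$ acts on a vector independent of it, so the first bound in (4) applies conditionally. Hence

$$
\mathbb E\|Y_q(z)e_k\|^2\le|w|^{2p}\beta_k^{2(n-p)}\le|w|^{2p}\beta_k^{2n}.
$$

Now apply (6) to this column with $u=u_k$, followed by Jensen's inequality and (8). Writing $w_k=e^{u_k+\mathrm iy}-1$, we obtain

$$
\mathbb E\bigl\|\Lambda[Y_qe_k]\bigr\|^2\le e^{-1.99h_k}\,\mathbb E_Z|w_k|^{2p}. \tag{11}
$$

**Summation.** Put $x_k=n|w_k|^2$. We have $\binom np\le n^p/p!$ and $\sum_{p\ge1}p^2x^p/p!=x(1+x)e^x\le xe^{2x}$. So (9)–(11) yield

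$$
\operatorname{Var}T(a)\le\sum_ke^{-1.99h_k}\,\mathbb E_Z\bigl[x_ke^{2x_k}\bigr].
$$

Since $|e^z-1|\le|z|e^{\operatorname{Re}z}$ when $\operatorname{Re}z\ge0$,

$$
x_k\le e^{1/25}\,n(u_k^2+y^2)=\frac{e^{1/25}}{50}(2h_k+Z^2)\le c_0(2h_k+Z^2),\qquad c_0=0.021 .
$$

The Gaussian integrals $\mathbb Ee^{2c_0Z^2}=(1-4c_0)^{-1/2}$ and $\mathbb EZ^2e^{2c_0Z^2}=(1-4c_0)^{-3/2}$ give

$$
\mathbb E_Z\bigl[x_ke^{2x_k}\bigr]\le c_0(1-4c_0)^{-3/2}(1+2h_k)e^{4c_0h_k}\le0.024\,(1+2h_k)\,e^{0.09h_k}.
$$

Finally, $(1+2h)e^{-0.9h}\le1.3$ for all $h\ge0$. Therefore $\operatorname{Var}T(a)\le0.024\cdot1.3\,W\le W/32$. ∎

### B.4 Overall error bound

Let $a$ be the smallest grid point with $a\ge\theta_1$. Then $h_1\le1/100$, so $W\ge0.99$, and Lemma 2 gives $\mathbb ET(a)-1/2\ge0.49W$. By Chebyshev's inequality,

$$
\Pr(\hat\theta<\theta_1)\le\Pr\bigl(T(a)<1/2\bigr)\le\frac1{32\cdot0.49^2\,W}<0.14 .
$$

Next let $a$ be a grid point with $x:=\sqrt n(a-\theta_1)\ge x_0:=30\sqrt{\ln d}$. Every $h_k$ is at least $x^2/100\ge9\ln d$. Hence $\mathbb ET(a)\le2d\cdot d^{-8}<1/4$, and

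$$
\Pr\bigl(T(a)\ge1/2\bigr)\le16\operatorname{Var}T(a)\le d\,e^{-x^2/100}.
$$

The values of $x$ at consecutive grid points differ by $1$, and $x_0>24$. Summing over these grid points gives

$$
\Pr\bigl(\hat\theta\ge\theta_1+x_0/\sqrt n\bigr)\le\frac{d\cdot d^{-9}}{1-e^{-x_0/50}}\le3d^{-8}<0.02 .
$$

The two failure probabilities add up to less than $1/4$. ∎

## C Proofs of Theorems 4 and 5 and Corollary 6

We analyze every trial as if it had access to the infinite array, in which case it terminates almost surely. A trial that is not discarded returns exactly the interval it would have returned with that access. Put

$$
j_\star=\lfloor\log_2t_{\rm relax}\rfloor,\qquad k(\varepsilon)=\lceil\log_2(8/\varepsilon)\rceil .
$$

For $k=k(\varepsilon)$ we have $n\le C\ln(d)/\varepsilon^2$.

Say that trial $(j,k)$ *succeeds* if $\gamma_\star\in I_{j,k}$ and, for every $i$, it reads at most $6nRg_i$ entries of row $i$. Here $g_i$ is the mean in Lemma 1(iv) at $t=2^j$.

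**Lemma 3.** *A trial at level $\alpha$ succeeds with probability at least $1-\alpha$. If trial $(j_\star,k(\varepsilon))$ succeeds, its interval lies in $[(1-\varepsilon)\gamma_\star,(1+\varepsilon)\gamma_\star]$.*

*Proof.* By Theorem 3, each copy of $\hat\theta$ lies in $[\theta_1,\theta_1+2^{-k}]$ with probability at least $3/4$. By Hoeffding's inequality the median does too, except with probability at most $e^{-R/8}\le\alpha/2$. In that case $\gamma_\star\in I_{j,k}$.

The number of steps taken from $(i,\pm)$ is a sum of $nR$ independent geometric variables of mean $g_i$. It exceeds $M=\lceil2nRg_i\rceil\le3nRg_i$ with probability

$$
\Pr\bigl(\operatorname{Bin}(M,1/g_i)<nR\bigr)\le e^{-nR/4},
$$

by the Chernoff bound. Each row serves two vertices, and each step reads at most one entry. Since $nR/4\ge n/8+R/4\ge\ln(2d)+\ln(2/\alpha)$, a union bound over $V$ costs at most $\alpha/2$. This proves the first claim.

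If $j=j_\star$, then $t\gamma_\star\in(1/2,1]$, so $\theta_1\in[1/2,2/3)$. Let $\gamma\in I_{j,k}$ and $\theta=1/(1+t\gamma)$. On success, $|\theta-\theta_1|\le2^{-k}\le\varepsilon/8$. Hence $\theta\ge3/8$, and

$$
\Bigl|\frac\gamma{\gamma_\star}-1\Bigr|=\frac{|\theta-\theta_1|}{\theta(1-\theta_1)}\le\frac{\varepsilon/8}{(3/8)(1/3)}=\varepsilon .\qquad∎
$$

**Proof of Theorem 4.** Let $J=\lfloor\log_2(1/\bar\gamma)\rfloor$, so that $j_\star\le J$. For $0\le j\le J$, run trial $(j,k(\varepsilon))$ at level $\delta2^{j-J-1}$. Return any point in the intersection of the intervals, or an arbitrary value if the data run out or the intersection is empty.

With probability at least $1-\delta$ all these trials succeed. Since $g_i\le2^{j+1}$, trial $j$ then reads at most

$$
12n\,2^j\bigl(8\ln(2^{J-j+2}/\delta)+2\bigr)\le Cn\,2^J\ln(2/\delta)
$$

entries of each row. Every trial starts at the beginning of the rows, so the stated number of departures serves all of them. The intersection contains $\gamma_\star$. By Lemma 3, each of its points has relative error at most $\varepsilon$. ∎

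**Proof of Theorem 5.** The levels $\alpha_{j,k}$ sum to $\delta$ over $j\geq 0$ and $k\geq 1$. So with probability at least $1-\delta$ all trials succeed. This event is defined by the array and the coins alone, and it implies (a) for every count vector.

For (b), consider trial $(j_\star,k(\varepsilon))$. It has $R\le C\ell$ and $g_i\le2\tau_i$, so it reads at most

$$
12nR\,\tau_i\le C\,\tau_i\,\ell\ln(d)/\varepsilon^2
$$

entries of row $i$. Under the hypothesis of (b), these entries are available. By (1), we also have $tn\le n\sum_i\tau_i\le\sum_iN_i$. The trial is therefore run and kept, and Lemma 3 gives the conclusion. ∎

**Proof of Corollary 6.** Let $k=k(\varepsilon/3)$. Run the trials $(0,k),(1,k),\dots$ at levels $\alpha_{j,k}$, requesting an entry of the array only when it is first needed. Stop at the first non-empty interval whose endpoints have ratio at most $1+\varepsilon$, and return it.

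Suppose that all these trials succeed, which has probability at least $1-\delta$. Then every interval contains $\gamma_\star$. Since $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$, Lemma 3 shows that the procedure stops by $j=j_\star$. Each trial with $j\le j_\star$ has $R\le C\ell$ and $g_i\le2\tau_i$, and all of them read initial segments of the same rows. So at most $C\tau_i\ell\ln(d)/\varepsilon^2$ departures are requested from state $i$. Summing over $i$ and using (1) completes the proof. ∎
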